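\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Di}{\lozenge}
\newcommand{\vf}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\mo}{\vDash}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\ups}{{\uparrow}}
\newcommand{\ds}{{\downarrow}}
\newcommand{\Metr}{\mathrm{Metr}(A,\Di)}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\MCK}{\mathrm{MCK}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\cl}{cl}

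\title{On Distance Logics of Compact and Non-Compact\\ Connected Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the modal language with topological closure, the universal modality, and the modalities ``at distance less than $r$'', where $r$ ranges over a set $A$ of positive reals. For a connected metrizable space $X$ with more than one point, we show that the logic of all metrics compatible with the topology of $X$ depends only on whether $X$ is compact. We axiomatize the two resulting logics when $A$ is \emph{saturated}, that is, closed under positive differences and under sums bounded by an element of $A$. They are the logic of all connected metric spaces and the logic of all compact connected metric spaces. If a saturated $A$ has at least two elements, the two logics differ; if it is also finite, the second one is not finitely axiomatizable. For formulas with rational parameters, both logics are decidable.
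\end{abstract}

\section{Introduction}

A subset $P$ of a metric space has a closure, and for each $r>0$ it has an open $r$-neighbourhood. These operations interpret the modalities $\Di$ and $\Di_r$. Together with the universal modality $\exists$, they form a language that speaks about both topology and distance. Languages of this kind were studied in \cite{KSSWZ,WZ,KWZ}, and the logic of all metric spaces was axiomatized by Wolter and Zakharyaschev \cite{WZ}.

A space is connected exactly when it validates
\[
\Con:\qquad \exists p\wedge\exists\neg p\to\exists(\Di p\wedge\Di\neg p).
\]
In the absence of distance modalities, the logic $\mathrm{S4UC}$ given by this axiom is complete for \emph{each} connected metric space with more than one point. This was proved by Shehtman \cite{Sh} for separable spaces; for the general case, see Goldblatt and Hodkinson \cite{GH}. The problem of axiomatizing connected spaces in the presence of distance modalities goes back to \cite{WZ,KWZ}. Harding and Shapirovsky \cite{HS} solved it for one distance modality: their logic $\mathrm{S4UC}_{<1}$ is the logic of connected metric spaces, and of compact connected metric spaces as well. They left the case of several distance modalities open.

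We strengthen their theorem in two directions: we allow many distance modalities, and we prescribe the underlying topological space in advance. For a metrizable space $X$ and a set $A$ of parameters, let $\Log_A X$ be the set of formulas valid under every metric compatible with the topology of $X$. Let $\Metr$ be the basic system of \cite{HS}. Assume that $A$ is saturated; examples are $\{1,\dots,N\}$ and the sets of all positive integers, rationals, or reals. Our results are as follows.
\begin{itemize}
\item For every compact connected metrizable $X$ with more than one point,
\[\Log_A X=\Metr+\Con+\Comp(A),\]
where $\Comp(A)$ is a new, explicit family of compactness axioms (Theorem~\ref{thm:compact}). Without $\Con$, the same system axiomatizes the class of all compact metric spaces (Corollary~\ref{cor:classes}).
\item For every non-compact connected metrizable $X$, we have $\Log_A X=\Metr+\Con$ (Theorem~\ref{thm:noncompact}).
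\item The two logics coincide only when $A$ is a singleton (Example~\ref{ex:star}). For every other finite saturated $A$, the compact logic is not finitely axiomatizable (Theorem~\ref{thm:nfa}).
\end{itemize}
For $A=\{1\}$, both logics are $\mathrm{S4UC}_{<1}$, so the theorem of \cite{HS} is a special case. For an arbitrary $A$, the two logics are the corresponding fragments of those for $\mR_{>0}$. We also prove decidability for rational parameters. As in \cite{HS}, all distance modalities are strict; the operators ``at distance at most $r$'' of \cite{WZ} are not treated.

The proof in \cite{HS} shortens a given metric by jumps, and it depends on a short path containing at most one jump. We instead begin with a very small metric and enlarge it by a continuous map into $\mR^n$. The coordinates of this map play the role of distances to the truth sets of formulas, in the spirit of the Fr\'echet--Kuratowski embedding.

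Section~\ref{sec:logics} introduces the logics. In Section~\ref{sec:quasi}, we extract finite data from a consistent formula. These data are realized on non-compact spaces in Section~\ref{sec:noncompact}, and on compact spaces in Section~\ref{sec:compact}. Section~\ref{sec:nfa} deals with finite axiomatizability.

\section{Logics and models}\label{sec:logics}

\subsection{Language and semantics}

Throughout, $A$ is a non-empty set of positive reals, called \emph{parameters}. Formulas are built from variables using $\neg$, $\wedge$, $\exists$, $\Di$, and $\Di_r$ for $r\in A$. The dual modalities are $\forall$, $\Box$, and $\Box_r$. By $\Di_0\psi$ we mean $\psi$. All logics are normal.

\begin{definition}
The set $A$ is \emph{saturated} if for all $r,s,t\in A$,
\[
r>s\ \Rightarrow\ r-s\in A,\qquad\qquad r+s\le t\ \Rightarrow\ r+s\in A.
\]
\end{definition}
Closure conditions on parameters are also imposed in \cite{WZ}. The finite saturated sets are those of the form $\{r,2r,\dots,Nr\}$.

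In a metric space $(X,d)$, variables denote arbitrary subsets, $\Di$ is the closure operation $\cl$, and $\exists\psi$ says that $\psi$ is true somewhere. We put $x\mo\Di_r\psi$ iff $y\mo\psi$ for some $y$ with $d(x,y)<r$. A formula is \emph{satisfiable on} a metrizable space $X$ if it is satisfiable in $(X,d)$ for some compatible metric $d$. Thus $\vf\in\Log_AX$ iff $\neg\vf$ is not satisfiable on $X$.

In a preorder $(W,\preceq)$, we write $\ups a$ and $\ds a$ for the upset and the downset generated by $a$, and $a\prec b$ for $a\preceq b\not\preceq a$. A preorder is \emph{connected} if its comparability graph is connected. Relations are composed from left to right.

\subsection{Axioms}

\begin{definition}[\cite{HS}]
The logic $\Metr$ is given by the following axioms, for $r\in A$:
\begin{enumerate}[(i)]
\item $p\to\exists p$, \ $\exists\exists p\to\exists p$, \ $p\to\forall\exists p$, \ $\Di p\to\exists p$, \ $\Di_rp\to\exists p$;
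\item $p\to\Di p$, \ $\Di\Di p\to\Di p$, \ $\Di_r\Di p\to\Di_rp$, \ $p\to\Box_r\Di_rp$;
\item $\Di_{r_1}\dots\Di_{r_n}p\to\Di_rp$, where $n\ge0$, $r_i\in A$, and $r_1+\dots+r_n\le r$.
\end{enumerate}
\end{definition}
These axioms hold in every metric space. Put $\MC(A)=\Metr+\Con$.

\subsection{Expressing compactness}

The language has no modality for the condition $d(x,y)\le r$, but it can express some consequences of this condition.

\begin{definition}
Let $r\in A$. An \emph{$r$-pair} is a pair of formulas
\[
\alpha=\bigwedge_{i\in I}\Di_{s_i}q_i\wedge\bigwedge_{i\in J}\Box_{r+s_i}q_i,
\qquad
\beta=\bigwedge_{i\in I}\Di_{r+s_i}q_i\wedge\bigwedge_{i\in J}\Box_{s_i}q_i,
\]
where $I,J$ are disjoint finite sets, possibly empty, the $q_i$ are variables, and $s_i,\,r+s_i\in A$. Put
\[
\langle\,\rangle\theta=\theta,\qquad
\langle\alpha_0,\dots,\alpha_{k-1}\rangle\theta=\alpha_0\wedge\Di\langle\alpha_1,\dots,\alpha_{k-1}\rangle\theta .
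\]
A \emph{compactness axiom of length $k\ge 0$} is a formula
\begin{equation}\label{eq:comp}
\langle\alpha_0,\dots,\alpha_{k-1}\rangle\Di_rp\ \to\ \exists\,\langle\beta_0,\dots,\beta_{k-1}\rangle p,
\end{equation}
where $r\in A$ and each $(\alpha_i,\beta_i)$ is an $r$-pair. Let $\Comp(A)$ be the set of all such axioms, and put $\MCK(A)=\MC(A)+\Comp(A)$.
\end{definition}

A metric space is \emph{proper} if its closed balls are compact.

\begin{proposition}\label{prop:sound}
$\Comp(A)$ is valid in every proper metric space, and so in every compact one.
\end{proposition}
\begin{proof}
Fix a valuation, and write $|\theta|$ for the truth set of $\theta$. Let $N(Y)$ be the set of all $x$ such that $d(x,y)\le r$ for some $y\in Y$. If $x_n\to x$ and $d(x_n,y_n)\le r$, then $(y_n)$ has a convergent subsequence. Hence $\cl N(Y)\subseteq N(\cl Y)$. For an $r$-pair $(\alpha,\beta)$, the triangle inequality shows that $x\mo\alpha$ and $d(x,y)\le r$ imply $y\mo\beta$. Therefore
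\[
|\xi|\subseteq N(|\eta|)\quad\text{implies}\quad|\alpha\wedge\Di\xi|\subseteq N(|\beta\wedge\Di\eta|).
\]
Apply this $k$ times, starting from $|\Di_rp|\subseteq N(|p|)$.
\end{proof}

If $A$ is a singleton, the only $r$-pair is $(\top,\top)$, and \eqref{eq:comp} is derivable in $\Metr$. In particular, $\MCK(\{1\})=\MC(\{1\})$, and this is the logic $\mathrm{S4UC}_{<1}$.

\begin{example}\label{ex:star}
Let $A$ be saturated with at least two elements. Then there are $r,s\in A$ with $r+s\in A$, and
\[
\Box_{r+s}q\wedge\Di\Di_rp\to\exists(\Box_sq\wedge\Di p)
\]
is a compactness axiom. Glue countably many segments of length $r+s$ at a common end $o$, and take the path metric. This space is connected. Let $q$ be false exactly at the free ends. Let $p$ be true at one point of the $n$-th segment, at distance $r+s/n$ from $o$, for each $n\ge2$. The antecedent is true at $o$. The truth set of $p$ is closed, and each of its points is at distance less than $s$ from a free end, so the consequent is false. Thus $\MC(A)\ne\MCK(A)$.
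\end{example}

\begin{remark}
The completeness theorems below need some condition on $A$. For $A=\{2,3\}$, the formula $\Di\Di_2p\to\Di_3p$ is valid in all metric spaces. It fails in the three-element poset $a\prec b\succ c$ when both distance modalities are interpreted by comparability, although this frame validates $\MCK(A)$.
\end{remark}

\section{Finite quasimodels}\label{sec:quasi}

In Sections \ref{sec:quasi}--\ref{sec:compact}, $\vf$ is a fixed formula, $B\subseteq A$ is a non-empty finite set containing the parameters of $\vf$, and $m=\max B$. Let $\Psi$ be the set of all $\psi$ such that $\Di_r\psi\in\Sub\vf$ for some $r\in B$. The space $\mR^\Psi$ carries the maximum norm $\|\cdot\|$. Any condition that mentions $\Di_r\psi$ is understood to range over the subformulas of $\vf$ of this form, with $r\in B$.

\subsection{Quasimodels and gauges}

\begin{definition}
A \emph{quasimodel} for $\vf$ is a finite preorder $(W,\preceq)$ with a relation $\Vdash$ between $W$ and $\Sub\vf$ such that:
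\begin{enumerate}[(i)]
\item $\Vdash$ obeys the Kripke clauses for $\neg$, $\wedge$, $\Di$, and $\exists$, where $\Di$ is interpreted by $\preceq$ and $\exists$ by $W\times W$;
\item each set $\{a\mid a\Vdash\Di_r\psi\}$ is an upset;
\item $a\Vdash\vf$ for some $a\in W$.
\end{enumerate}
\end{definition}

Numerical information is added in two ways. The first will serve non-compact spaces, and the second compact ones.

\begin{definition}
A \emph{box gauge} on a quasimodel assigns to each $a\in W$ a set $I(a)=\prod_{\psi\in\Psi}I_\psi(a)\subseteq[0,m]^\Psi$, where each factor is a singleton or a non-empty open interval, so that:
\begin{enumerate}[(B1)]
\item if $a\preceq b$, then $I(a)\subseteq\cl I(b)$;
\item if $a\Vdash\psi$, then $I_\psi(a)=\{0\}$; if $a\nVdash\Di_r\psi$, then $I_\psi(a)\subseteq[r,m]$;
\item if $a\Vdash\Di_r\psi$, then there is $b\Vdash\psi$ such that for every $p\in I(a)$, some $q\in I(b)$ satisfies $\|p-q\|<r$.
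\end{enumerate}
A \emph{chain gauge} is a map $g=(g_\psi)_{\psi\in\Psi}:W\to[0,m]^\Psi$ such that:
\begin{enumerate}[(C1)]
\item $g$ is constant on each cluster;
\item if $a\preceq b\Vdash\psi$, then $g_\psi(a)=0$; if $a\nVdash\Di_r\psi$, then $g_\psi(a)\ge r$;
\item if $a_0\prec\dots\prec a_k\Vdash\Di_r\psi$, where $k\ge0$, then there are $b_0\preceq\dots\preceq b_k\Vdash\psi$ with
\[\|g(a_i)-g(b_i)\|\le r\ \text{ for }i<k,\qquad \|g(a_k)-g(b_k)\|<r.\]
\end{enumerate}
\end{definition}

\subsection{The construction}

\begin{lemma}\label{lem:quasi}
Let $A$ be saturated, let $L\supseteq\Metr$ be a logic, and let $\vf$ be $L$-consistent. Then $\vf$ has a quasimodel with a box gauge. This quasimodel is connected if $\Con\in L$, and it has a chain gauge if $\Comp(A)\subseteq L$.
\end{lemma}

\begin{proof}
There are four steps. In (A) we fix a canonical model and a finite set of formulas. In (B) we define the quasimodel, and in (C) and (D) the two gauges. The compactness axioms apply only to chains that occur in the canonical model, while a transitive filtration may create new chains. For this reason we build the quasimodel out of chains, much as one forms the nerve of a poset.

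\medskip\noindent\textbf{Step (A).}
Take the submodel of the canonical model of $L$ generated by a point containing $\vf$. Let $U$ be its set of points, let $R$ and $S_r$ interpret $\Di$ and $\Di_r$, and let $S_0$ be the identity. The axioms of $\Metr$ are Sahlqvist formulas, hence canonical \cite{BRV}. So $\exists$ is interpreted by $U\times U$, $R$ is a preorder, each $S_r$ is reflexive and symmetric, and
\begin{equation}\label{eq:frame}
S_t\circ R\subseteq S_t,\qquad S_r\circ S_s\subseteq S_t\qquad(t\in A,\ \ r,s\in A\cup\{0\},\ \ r+s\le t).
\end{equation}
It follows that for $t\in A$ we have $R\subseteq S_t$, and that every formula $\Di_t\theta$ defines an $R$-upset.

Let $\Sigma$ be the set of all sums of elements of $B$ that do not exceed $m$; repetitions and the empty sum $0$ are allowed. Put
\[D=\{t-s\mid t\in B,\ s\in\Sigma,\ s<t\}.\]
Both sets are finite and contain $B$. By saturation, $D$ and $\Sigma\setminus\{0\}$ are subsets of $A$. Also, if $t\in D$, $r\in B$, and $r<t$, then $t-r\in D$.

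Let $\Delta$ consist of all subformulas of $\vf$ and of the formulas
\[\Di\Di_s\chi,\qquad\Di_s\neg\Di_t\chi\qquad(\chi\in\Psi,\ s\in\Sigma,\ t\in D).\]
The \emph{colour} $c(u)$ of $u\in U$ is the set of all $\theta\in\Delta\cup\{\neg\eta\mid\eta\in\Delta\}$ with $u\mo\Di\theta$. Note that $uRv$ implies $c(u)\supseteq c(v)$. If $\theta\in\Delta$ defines a downset, then $u\mo\theta$ iff $\theta\in c(u)$. If it defines an upset, then $u\mo\theta$ iff $\neg\theta\notin c(u)$. Consequently:
\begin{equation}\label{eq:mono}
\parbox{0.82\textwidth}{if $c(u)\supseteq c(v)$, then the formulas of $\Delta$ that define upsets are preserved from $u$ to $v$, and those that define downsets are preserved from $v$ to $u$.}
\end{equation}
Let $[u]$ be the set of points that have the same colour as $u$ and satisfy the same formulas of $\Delta$. There are finitely many such classes, and each is defined by a formula.

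\medskip\noindent\textbf{Step (B).}
A \emph{flag} is a set $\sigma=\{c(u_0),\dots,c(u_k)\}$ with $k\geq 0$ and $u_0Ru_1R\dots Ru_k$. It is linearly ordered by inclusion, and $\min\sigma=c(u_k)$. Define
\begin{gather*}
W=\{(\sigma,[u])\mid\sigma\text{ is a flag and }c(u)=\min\sigma\},\\
(\sigma,[u])\preceq(\tau,[v])\ \text{ iff }\ \sigma\subseteq\tau,\qquad\qquad(\sigma,[u])\Vdash\theta\ \text{ iff }\ u\mo\theta.
\end{gather*}
Write $u^*$ for $(\{c(u)\},[u])$. Observe that $(\sigma,[u])\preceq(\tau,[v])$ implies $c(u)\supseteq c(v)$.

The Boolean clauses are clear. The clause for $\exists$ and condition (iii) hold because $u^*\in W$ for all $u$. Condition (ii) follows from \eqref{eq:mono}. Let $\Di\theta\in\Sub\vf$. If $(\sigma,[u])\preceq(\tau,[v])\Vdash\theta$, then $\theta\in c(v)\subseteq c(u)$, so $u\mo\Di\theta$. Conversely, let $(\sigma,[u])\Vdash\Di\theta$, and let $\sigma$ come from $u_0R\dots Ru_k$. Then $\theta\in c(u)=c(u_k)$, so $u_kRv\mo\theta$ for some $v$. The point $(\sigma\cup\{c(v)\},[v])$ is the required successor. Hence $W$ is a quasimodel.

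Each $(\sigma,[u])$ lies above $u^*$. If $uRv$, then $u^*$ and $v^*$ both lie below $(\{c(u),c(v)\},[v])$. Suppose that $W$ has a component $W'\ne W$. Then $\{u\mid u^*\in W'\}$ is a non-empty proper subset of $U$, closed under $R$ and $R^{-1}$, and defined by a formula. Substituting this formula for $p$ refutes $\Con$. So $W$ is connected if $\Con\in L$. (This is the usual argument for filtrations; cf.\ \cite{Sh,HS}.)

The functions on $U$ defined below depend only on colours, by \eqref{eq:mono}. We also regard them as functions on $W$, the value at $(\sigma,[u])$ being the value at $u$.

\medskip\noindent\textbf{Step (C).}
Fix $\chi\in\Psi$, and put
\[
l(u)=\max\bigl(\{0\}\cup\{t\in D\mid u\mo\neg\Di_t\chi\}\bigr),\qquad
h(u)=\min\bigl(\{m\}\cup\{s\in\Sigma\mid u\mo\Di\Di_s\chi\}\bigr).
\]
If $s\in\Sigma$, $t\in D$, and $s<t$, then $t-s\in A$, so $R\circ S_s\subseteq S_{t-s}\circ S_s\subseteq S_t$. Thus $l(u)\le h(u)$. Let $I_\chi(u)$ be the interval $(l(u),h(u))$ if $l(u)<h(u)$, and $\{l(u)\}$ otherwise. By \eqref{eq:mono}, $c(u)\supseteq c(v)$ implies $l(v)\le l(u)$ and $h(u)\le h(v)$. This gives (B1), and (B2) is immediate.

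We claim that for $r\in B$ and $uS_rv$,
\begin{equation}\label{eq:lh}
l(v)\le l(u)+r,\qquad h(v)\le h(u)+r,\qquad l(v)<h(u)+r.
\end{equation}
If $t=l(v)>r$, then $t-r\in D$ and $u\mo\neg\Di_{t-r}\chi$. This proves the first inequality. The other two are trivial if $h(u)=m$. Let $s=h(u)<m$. Then $u\mo\Di\Di_s\chi$, and by \eqref{eq:frame}, $v\mo\Di_t\chi$ for all $t\in A$ with $t\ge r+s$. This proves the third inequality. It also proves the second, since either $r+s>m$ or $r+s\in\Sigma$.

By symmetry, \eqref{eq:lh} also holds with $u$ and $v$ exchanged. It follows that every $z\in I_\chi(u)$ satisfies
\[l(v)<z+r\qquad\text{and}\qquad h(v)>z-r.\]
Indeed, use the first two inequalities if $l(u)<z<h(u)$, and the third if $l(u)=z=h(u)$. So the open interval $(z-r,z+r)$ meets $\cl I_\chi(v)$, and hence meets $I_\chi(v)$. This holds for every $\chi\in\Psi$. To obtain (B3) for $a=(\sigma,[u])$, take $v$ with $uS_rv\mo\psi$ and put $b=v^*$.

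\medskip\noindent\textbf{Step (D).}
Assume $\Comp(A)\subseteq L$. Choose a rational $\eps\in(0,1)$ such that $\eps m<s+r-t$ whenever $s\in\Sigma$, $r\in B$, $t\in D$, and $s+r>t$. For $\chi\in\Psi$, put
\[
g_\chi(u)=\max\bigl(\{0\}\cup\{t-(1-\eps)s\mid t\in D,\ s\in\Sigma,\ s\le t,\ u\mo\Di_s\neg\Di_t\chi\}\bigr).
\]
Condition (C1) holds since $g$ depends only on colours. The second part of (C2) is obtained by taking $s=0$ and $t=r$. For the first part, let $(\sigma,[u])\preceq b\Vdash\psi$. Then $\psi\in c(u)$, so $uRv\mo\psi$ for some $v$. If $uS_sw$ and $s\le t$, then $wS_tv$ by \eqref{eq:frame}. Hence $u\mo\neg\Di_s\neg\Di_t\psi$ for all relevant $s,t$, and $g_\psi(u)=0$.

Let $r\in B$. Call two points \emph{$r$-close} if the following holds for all $\Di_s\theta\in\Delta$ with $s>0$ and $r+s\le m$: whenever $\Di_s\theta$ is true at one of the points, $\Di_{r+s}\theta$ is true at the other. Points related by $S_r$ are $r$-close. We claim that
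\begin{equation}\label{eq:close}
\|g(u)-g(v)\|\le r\ \text{ if $u,v$ are $r$-close},\qquad\|g(u)-g(v)\|<r\ \text{ if }uS_rv.
\end{equation}
By symmetry, it suffices to bound $g_\chi(u)-g_\chi(v)$, and we may assume $g_\chi(u)\ge r$. Let $t,s$ attain the maximum in the definition of $g_\chi(u)$. Then $s+r-t\le\eps s\le\eps m$, so $s+r\le t$ by the choice of $\eps$. In particular, $s+r\in\Sigma$. If $s>0$ or $uS_rv$, then $v\mo\Di_{s+r}\neg\Di_t\chi$, and so
\[g_\chi(u)-g_\chi(v)\le(1-\eps)r<r.\]
It remains to prove the non-strict bound when $s=0$. Here $g_\chi(u)=t$ and $u\mo\neg\Di_t\chi$. If $t=r$, there is nothing to prove. If $t>r$, then $t-r\in D$, and $r$-closeness gives $v\mo\neg\Di_{t-r}\chi$. So $g_\chi(v)\ge t-r$, and \eqref{eq:close} is proved.

Finally, we check (C3). Let $a_0\prec\dots\prec a_k\Vdash\Di_r\psi$, and let $\sigma_i$ be the flag of $a_i$. The colours $\min\sigma_0\supseteq\dots\supseteq\min\sigma_k$ all belong to $\sigma_k$. In an $R$-chain that yields $\sigma_k$, let $u_i$ be the first point of colour $\min\sigma_i$. Then $u_0R\dots Ru_k$ and $g(u_i)=g(a_i)$. By \eqref{eq:mono}, $u_k\mo\Di_r\psi$. Take $v$ with $u_kS_rv\mo\psi$, and let $\gamma$ define $[v]$.

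Consider the finitely many pairs
\[
(\Di_s\theta,\ \Di_{r+s}\theta),\qquad(\Box_{r+s}\neg\theta,\ \Box_s\neg\theta)\qquad(\Di_s\theta\in\Delta,\ s>0,\ r+s\le m).
\]
For $i<k$, let $\alpha_i$ be the conjunction of those first components that are true at $u_i$, and let $\beta_i$ be the conjunction of the corresponding second components. Then $(\alpha_i,\beta_i)$ is a substitution instance of an $r$-pair, and every point satisfying $\beta_i$ is $r$-close to $u_i$. We have $u_0\mo\langle\alpha_0,\dots,\alpha_{k-1}\rangle\Di_r\gamma$. By \eqref{eq:comp}, there are $v_0R\dots Rv_k$ such that $v_i\mo\beta_i$ for $i<k$, and $v_k\in[v]$. Put
\[b_i=(\{c(v_0),\dots,c(v_i)\},[v_i]).\]
Then $b_0\preceq\dots\preceq b_k\Vdash\psi$ and $g(b_k)=g(v)$. The inequalities of (C3) follow from \eqref{eq:close}.
\end{proof}

\subsection{From quasimodels to metrics}

A map $f$ from a topological space to a finite preorder is \emph{interior} if $\cl f^{-1}(b)=f^{-1}[\ds b]$ for every $b$. Equivalently, for each point $x$, all sufficiently small neighbourhoods $V$ of $x$ satisfy $f[V]=\ups f(x)$. Interior surjections are the cp-morphisms of \cite{Sh,HS}. A family of sets is \emph{discrete} if each point has a neighbourhood meeting at most one of its members.

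\begin{lemma}\label{lem:maps}
Let $X$ be a non-empty dense-in-itself metrizable space, $(U_n)$ a discrete family of non-empty open subsets of $X$, and $W$ a non-empty finite connected preorder. There is an interior map $f:X\to W$ with $f[U_n]=W$ for all $n$.
\end{lemma}

For the one-element family $\{X\}$, this is known \cite{Sh,GH}. We derive the stated version from Tarski's dissection lemma in the Appendix.

\begin{lemma}\label{lem:metric}
Let $W$ be a quasimodel for $\vf$, $X$ a metrizable space, and $f:X\to W$ an interior surjection. Suppose that $H:X\to\mR^\Psi$ is continuous and that for all $x\in X$:
\begin{enumerate}[(H1)]
\item if $f(x)\Vdash\psi$, then $H_\psi(x)=0$; if $f(x)\nVdash\Di_r\psi$, then $H_\psi(x)\ge r$;
\item if $f(x)\Vdash\Di_r\psi$, then there is $y$ with $f(y)\Vdash\psi$ and $\|H(x)-H(y)\|<r$.
\end{enumerate}
Then $\vf$ is satisfiable on $X$.
\end{lemma}
\begin{proof}
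Take a compatible metric $d_0$ with all values less than $\min B$, and put
\[d(x,y)=\max\{d_0(x,y),\ \|H(x)-H(y)\|\}.\]
This metric is compatible, since $H$ is continuous. Let a variable $p$ of $\vf$ be true at $x$ iff $f(x)\Vdash p$. We show by induction that $x\mo\theta$ iff $f(x)\Vdash\theta$, for all $\theta\in\Sub\vf$. The Boolean cases are trivial. The cases of $\exists$ and $\Di$ hold since $f$ is an interior surjection. If $f(x)\Vdash\Di_r\psi$, then the point $y$ from (H2) satisfies $\psi$, and $d(x,y)<r$. If $f(x)\nVdash\Di_r\psi$, then for every $y\mo\psi$, (H1) gives $d(x,y)\ge H_\psi(x)-H_\psi(y)\ge r$. This completes the induction, and the lemma follows since $f$ is onto.
\end{proof}

\section{The logic of a non-compact connected space}\label{sec:noncompact}

\begin{theorem}\label{thm:noncompact}
Let $A$ be saturated, and let $X$ be a non-compact connected metrizable space. Then $\Log_AX=\MC(A)$.
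\end{theorem}

Soundness is clear, and $X$ is dense-in-itself. So, by Lemma~\ref{lem:quasi}, the theorem reduces to the next proposition. Its proof places the witnesses for distance modalities on a sequence without cluster points.

\begin{proposition}\label{prop:noncompact}
If $\vf$ has a connected quasimodel with a box gauge, then $\vf$ is satisfiable on every non-compact dense-in-itself metrizable space $X$.
\end{proposition}
\begin{proof}
Fix a compatible metric and a sequence $(x_n)_{n\ge1}$ of distinct points with no cluster point. Let $U_n$ be an open ball around $x_n$ whose radius is less than $1/n$ and less than a third of the distance from $x_n$ to the set of the other terms. The family $(U_n)$ is locally finite and its members have disjoint closures, so it is discrete. Take $f$ from Lemma~\ref{lem:maps}.

Choose $b_n\in W$ and $q_n\in I(b_n)$ so that $\{q_n\mid b_n=b\}$ is dense in $I(b)$ for each $b\in W$. Choose $y_n\in U_n$ with $f(y_n)=b_n$. The set $Y$ of all $y_n$ is closed. For each $a\in W$, fix $p_a\in I(a)$. Take continuous functions $\lambda_a,\mu_n:X\to[0,1]$ that are positive exactly on the open sets $f^{-1}[\ups a]\setminus Y$ and $U_n\cap f^{-1}[\ups b_n]$, respectively. Put
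\[
H(x)=\frac{\sum_a\lambda_a(x)\,p_a+\sum_n\mu_n(x)\,q_n}{\sum_a\lambda_a(x)+\sum_n\mu_n(x)}.
\]
The sums are locally finite and the denominator is positive, so $H$ is continuous.

We have $H(y_n)=q_n$. Let $x\notin Y$. By (B1), $H(x)$ is a convex combination of points of $\cl I(f(x))$, in which the point $p_{f(x)}\in I(f(x))$ has positive weight. Hence $H(x)\in I(f(x))$ for all $x\in X$. Now (H1) follows from (B2). If $f(x)\Vdash\Di_r\psi$, then (B3) and density give an $n$ with $b_n\Vdash\psi$ and $\|H(x)-q_n\|<r$. So (H2) holds with $y=y_n$, and Lemma~\ref{lem:metric} applies.
\end{proof}

\section{The logic of a compact connected space}\label{sec:compact}

In a compact space, witnesses accumulate, and we have to control their limits. We first choose the witnesses along closed relations. Then we replace the chain gauge by a continuous map that respects these relations. In this section, $d_0\le1$ is a compatible metric on the metrizable space $X$.

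\subsection{Closed witness relations}

\begin{lemma}\label{lem:track}
Let $f:X\to W$ be an interior map to a finite preorder. Let $K_0\subseteq\dots\subseteq K_k$ be closed subsets of $X$, let $b_0\preceq\dots\preceq b_k$, $y\in f^{-1}(b_0)$, and $\delta>0$. Then there is a closed relation $E\subseteq X\times X$ with domain $K_k$ such that $xEz$ implies $d_0(y,z)\le\delta$ and $f(z)=b_i$, where $i$ is least with $x\in K_i$.
\end{lemma}
\begin{proof}
By induction on $k$. For $k=0$, take $K_0\times\{y\}$. Let $k>0$. With the convention $d_0(x,\varnothing)=1$, the closed sets
\[Z_n=\{x\mid \tfrac1{n+1}\le d_0(x,K_0)\le\tfrac1n\}\qquad(n\ge1)\]
have union $X\setminus K_0$. Since $f$ is interior, there are points $y_n\in f^{-1}(b_1)$ with $d_0(y,y_n)<\delta/(2n)$. Apply the induction hypothesis to the sets $K_1\cap Z_n\subseteq\dots\subseteq K_k\cap Z_n$, the chain $b_1\preceq\dots\preceq b_k$, the point $y_n$, and the number $\delta/(2n)$. Call the resulting relation $E^n$, and put
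\[E=(K_0\times\{y\})\cup\bigcup\nolimits_nE^n.\]
Only closedness needs an argument. A convergent sequence in $E$ either has a subsequence in one of the closed sets of this union, or has a subsequence with terms in sets $E^{n_j}$, where $n_j\to\infty$. In the second case its limit lies in $K_0\times\{y\}$.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $W$ be a quasimodel for $\vf$ with a chain gauge $g$, let $f:X\to W$ be an interior surjection, and put $\hat g(x)=g(f(x))$. There are closed symmetric relations $E_r\subseteq X\times X$, $r\in B$, such that:
\begin{enumerate}[(1)]
\item if $xE_ry$, then $\|\hat g(x)-\hat g(y)\|\le r$;
\item if $f(x)\Vdash\Di_r\psi$, then there is $y$ with $xE_ry$, $f(y)\Vdash\psi$, and $\|\hat g(x)-\hat g(y)\|<r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For incomparable $a,b\in W$, put
\[X_{a,b}=\{x\mid d_0(x,f^{-1}[\ds a])\le d_0(x,f^{-1}[\ds b])\}.\]
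This set is closed, and it is disjoint from $f^{-1}(b)$ because $f^{-1}[\ds a]$ is closed. Also $X=X_{a,b}\cup X_{b,a}$. Choose one of these two sets for each incomparable pair, and take the intersection of the chosen sets. The resulting intersections form a finite cover of $X$ by closed sets $K$ such that any two elements of $f[K]$ are comparable.

Consider a formula $\Di_r\psi$, a member $K$ of this cover, and $a\in f[K]$ with $a\Vdash\Di_r\psi$. Let $a_0\prec\dots\prec a_k=a$ represent the clusters that meet $f[K]\cap\ds a$. Take $b_0\preceq\dots\preceq b_k$ from (C3), and put $K_i=K\cap f^{-1}[\ds a_i]$. Let $E$ be given by Lemma~\ref{lem:track}, for any choice of $y\in f^{-1}(b_0)$ and $\delta$.

If $i$ is least with $x\in K_i$, then $f(x)$ is in the cluster of $a_i$, so $\hat g(x)=g(a_i)$ by (C1). Hence $E$ satisfies (1). If $x\in K$ and $f(x)=a$, then this least index is $k$, and any $E$-successor of $x$ is as required in (2). Let $E_r$ be the union of the finitely many relations $E$ obtained for the parameter $r$, together with their converses.
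\end{proof}

\subsection{Inserting continuous functions}

Given relations $(E_r)_{r\in B}$ on $X$, call a function $F:X\to\mR$ \emph{short} if $xE_ry$ implies $|F(x)-F(y)|\le r$. Continuity is not part of this definition. Short functions are closed under adding constants, binary maxima and minima, convex combinations, and pointwise limits.

The next lemma is a sandwich variant of the extension theorems for continuous Lipschitz functions due to Matou\v{s}kov\'a \cite{Ma} and Ben Yaacov \cite{BY}. We also need strict inequalities to be preserved, so we give a full proof. Its second step is the iteration familiar from the Kat\v{e}tov--Tong insertion theorem.

\begin{lemma}\label{lem:insert}
Let $X$ be compact, and let $(E_r)_{r\in B}$ be closed symmetric relations on $X$. Let $l\le G\le h$ be bounded real functions on $X$, where $l$ is upper semicontinuous, $h$ is lower semicontinuous, and $G$ is short. Then there is a continuous short function $H$ with $l\le H\le h$ such that
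\[
xE_ry\ \text{ and }\ |G(x)-G(y)|<r\quad\text{imply}\quad|H(x)-H(y)|<r.
\]
\end{lemma}
\begin{proof}
\emph{Approximate insertion.} Let $\delta>0$. We find a continuous short $F$ with $l-\delta\le F\le h$. A \emph{route from $x$} is a sequence $x=z_0,w_0,z_1,w_1,\dots,z_j,w_j$, where $j\ge0$, together with labels $r_1,\dots,r_j\in B$ such that $w_{i-1}E_{r_i}z_i$. For $n\ge1$, let $F_n(x)$ be the infimum, over all routes from $x$, of
\begin{equation}\label{eq:cost}
h(w_j)+\sum_{i=1}^jr_i+n\sum_{i=0}^jd_0(z_i,w_i).
\end{equation}
Then $\inf h\le F_n\le h$. Changing the first point of a route shows that $F_n$ is $n$-Lipschitz. Prefixing an $E_r$-step to a route shows that $F_n$ is short.

Suppose that no $F_n$ satisfies $F_n\ge l-\delta$. Then for each $n$ there is a route for which \eqref{eq:cost} is less than $l(z_0)-\delta$. Since $l$ and $h$ are bounded, the numbers $j$ are bounded, and $\sum_id_0(z_i,w_i)$ tends to $0$ as $n\to\infty$. Pass to a subsequence on which $j$ and the labels are constant and all the points converge. The relations are closed, so the limits form a path $x_0E_{r_1}x_1\dots E_{r_j}x_j$. By semicontinuity,
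\[h(x_j)+\textstyle\sum_ir_i\le l(x_0)-\delta.\]
But $l(x_0)\le G(x_0)\le G(x_j)+\sum_ir_i\le h(x_j)+\sum_ir_i$, a contradiction.

\smallskip
\emph{Exact insertion.} Put $(l_0,G_0,h_0)=(l,G,h)$. Given a triple $(l_i,G_i,h_i)$ satisfying the hypotheses of the lemma, take a continuous short $P_i$ with $l_i-2^{-i}\le P_i\le h_i$, and put
\begin{gather*}
l_{i+1}=\max\{l_i,P_i\},\qquad h_{i+1}=\min\{h_i,P_i+2^{-i}\},\\
G_{i+1}=\max\bigl\{P_i,\min\{G_i,P_i+2^{-i}\}\bigr\}.
\end{gather*}
The new triple again satisfies the hypotheses. We have $P_i-2^{-i-1}\le P_{i+1}\le P_i+2^{-i}$, so the $P_i$ converge uniformly. Their limit belongs to the set $\mathcal H$ of all continuous short functions between $l$ and $h$.

\smallskip
\emph{Strictness.} Since $X$ is compact and metrizable, $\mathcal H$ is separable in the uniform norm. Let $(Q_i)_{i\ge1}$ be dense in $\mathcal H$, and put $H=\sum_i2^{-i}Q_i$. Then $H\in\mathcal H$.

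Let $xE_ry$ and $|G(x)-G(y)|<r$. At the two points $x$ and $y$, raise $l$ and lower $h$ to the values of $G$. This preserves semicontinuity. So exact insertion gives a member of $\mathcal H$ that agrees with $G$ at $x$ and $y$. By density, $|Q_i(x)-Q_i(y)|<r$ for some $i$. The non-strict inequality holds for all $i$, and therefore $|H(x)-H(y)|<r$.
\end{proof}

\subsection{Constructing the metric}

\begin{proposition}\label{prop:compact}
Let $W$ be a quasimodel for $\vf$ with a chain gauge, $X$ a compact metrizable space, and $f:X\to W$ an interior surjection. Then $\vf$ is satisfiable on $X$.
\end{proposition}
\begin{proof}
Take $\hat g$ and the relations $E_r$ from Lemma~\ref{lem:witness}. Fix $\psi\in\Psi$, and put
\[l(x)=\max\bigl(\{0\}\cup\{r\in B\mid\Di_r\psi\in\Sub\vf,\ f(x)\nVdash\Di_r\psi\}\bigr).\]
Let $h(x)=0$ if $f(x)\preceq b\Vdash\psi$ for some $b$, and let $h(x)=m$ otherwise. Preimages of downsets are closed, so $l$ is upper semicontinuous and $h$ is lower semicontinuous. By (C2), $l\le\hat g_\psi\le h$, and by Lemma~\ref{lem:witness}(1), $\hat g_\psi$ is short. Let $H_\psi$ be given by Lemma~\ref{lem:insert}.

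The map $H=(H_\psi)_{\psi\in\Psi}$ satisfies (H1), since each coordinate lies between the corresponding $l$ and $h$. Condition (H2) follows from Lemma~\ref{lem:witness}(2), since strict inequalities are preserved in each coordinate. Now apply Lemma~\ref{lem:metric}.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:compact}
Let $A$ be saturated, and let $X$ be a compact connected metrizable space with more than one point. Then $\Log_AX=\MCK(A)$.
\end{theorem}
\begin{proof}
Soundness follows from Proposition~\ref{prop:sound}. If $\vf$ is $\MCK(A)$-consistent, then by Lemma~\ref{lem:quasi} it has a connected quasimodel $W$ with a chain gauge. The space $X$ is dense-in-itself, so Lemma~\ref{lem:maps} gives an interior surjection $X\to W$. By Proposition~\ref{prop:compact}, $\vf$ is satisfiable on $X$.
\end{proof}

\begin{corollary}\label{cor:classes}
Let $A$ be saturated.
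\begin{enumerate}[(1)]
\item The logic of all connected metric spaces is $\MC(A)$.
\item The logic of all compact connected metric spaces is $\MCK(A)$. So is the logic of all proper connected metric spaces.
\item The logic of all compact metric spaces is $\Metr+\Comp(A)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Soundness has been established. Completeness in (1) and (2) follows from Theorems~\ref{thm:noncompact} and \ref{thm:compact}. In (3), a consistent formula has a quasimodel $W$ with a chain gauge. Partition the Cantor space into non-empty clopen sets, one for each component of $W$, and map each set onto its component by Lemma~\ref{lem:maps}. Then apply Proposition~\ref{prop:compact}.
\end{proof}

\begin{corollary}
Let $A$ be any set of parameters, and let $X$ be a connected metrizable space with more than one point. A formula with parameters in $A$ belongs to $\Log_AX$ iff it belongs to $\MCK(\mR_{>0})$, when $X$ is compact, or to $\MC(\mR_{>0})$, when $X$ is not.
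\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:noncompact} and \ref{thm:compact} to the saturated set $\mR_{>0}$.
\end{proof}

\begin{corollary}
For formulas with rational parameters, validity is decidable in each class of Corollary~\ref{cor:classes}.
\end{corollary}
\begin{proof}
Take $A=\mQ_{>0}$. A satisfiable formula $\vf$ is consistent, so it has the quasimodel constructed in Lemma~\ref{lem:quasi}. From $\vf$ we can compute a bound on its size, and a finite set of rationals containing all endpoints and values used by the gauges. Conversely, by Propositions~\ref{prop:noncompact} and \ref{prop:compact}, any quasimodel of the appropriate kind yields a model in the class. So it suffices to inspect finitely many candidates, and the defining conditions are decidable for each of them.
\end{proof}

\section{Non-finite axiomatizability}\label{sec:nfa}

For a finite $A$, the logic $\MC(A)$ has finitely many axioms. In the compact case, axioms of unbounded length are needed.

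\begin{theorem}\label{thm:nfa}
Let $A$ be finite and saturated, with at least two elements. Then neither $\MCK(A)$ nor $\Metr+\Comp(A)$ is finitely axiomatizable.
\end{theorem}
\begin{proof}
We may assume that $A=\{1,\dots,N\}$ with $N\ge2$. A finite set of theorems is derivable from finitely many axioms. So it suffices to construct, for each $n\ge2$, a Kripke frame that validates $\MC(A)$ and all compactness axioms of length less than $n$, and refutes a compactness axiom of length $n$.

\smallskip
\emph{The frame.} Below, $0\le i\le n$ and $1\le j\le n$. The frame consists of a point $w$ and two disjoint sets: the set $P$ of points $a,a_i,c,c_j$, and the set $Q$ of points $b,b_j,b'_j,e,e_j$. The modality $\Di$ is interpreted by the partial order generated by
\[
a_0\prec\dots\prec a_n\prec a,\qquad b_j\prec b_j'\prec b,\qquad c\prec a,c_j,w,\qquad e\prec b,e_j,w.
\]
This order is connected, and $P$ and $Q$ are downsets. Put $xS_1y$ if $x$ and $y$ have a common lower bound, or $\{x,y\}$ is one of the sets
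\[\{a,b\},\qquad\{e_j,b_j'\},\qquad\{c_j,a_i\}\ \text{ with }j\le i.\]
Then $S_1$ is reflexive and symmetric, $S_1\circ{\preceq}\subseteq S_1$, and
\begin{align*}
S_1(c_j)&=\{c,c_1,\dots,c_n,a_j,\dots,a_n,a,w\},& S_1(b_j)&=\{b_j,b_j',b\},\\
S_1(a_j)&=\{a_0,\dots,a_n,a,c_1,\dots,c_j\},& S_1(e_j)&=\{e,e_1,\dots,e_n,b_j',b,w\}.
\end{align*}
Let $S_2$ be the complement of the symmetric closure of $\bigcup_j\bigl((\ds c_j\times\ds b_j)\cup(\ds a_j\times\ds e_j)\bigr)$. It is reflexive and symmetric, and $S_2\circ{\preceq}\subseteq S_2$. The two sets in each displayed row are disjoint, so $S_1\circ S_1\subseteq S_2$. Interpret $\exists$ and all $\Di_t$ with $t\ge3$ by the universal relation. The resulting frame validates $\MC(A)$.

\smallskip
\emph{Short axioms are valid.} Let $(\alpha,\beta)$ be an $r$-pair with $r\ge2$. If $\alpha$ is true somewhere, then $\beta$ is true everywhere, since $r+s\ge3$ for all $s\in A$. So \eqref{eq:comp} is valid for $r\ge2$.

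For $r=1$, put $xTy$ if $S_1(x)\subseteq S_2(y)$ and $S_1(y)\subseteq S_2(x)$. For a $1$-pair $(\alpha,\beta)$, $x\mo\alpha$ and $xTy$ imply $y\mo\beta$. The complement of $T$ is the symmetric closure of the union of the sets
\[
S_1(c_j)\times\ds b_j,\qquad\ds c_j\times S_1(b_j),\qquad S_1(a_j)\times\ds e_j,\qquad\ds a_j\times S_1(e_j).
\]
Hence the symmetric relation $T$ contains $P^2$, $Q^2$, $\{c,e,w\}^2$, and the pairs
\[
(a,b),\qquad(a,b_j'),\qquad(a_i,b_j)\ \text{ for }i<j,\qquad(a_i,b_j')\ \text{ for }i>j.
\]
Let $k<n$ and $x_0\preceq\dots\preceq x_{k-1}\preceq x\,S_1\,y$. It suffices to find $y_0\preceq\dots\preceq y_{k-1}\preceq y$ with $x_\nu Ty_\nu$ for all $\nu<k$. The only $S_1$-pair in $P\times Q$ is $(a,b)$, so the following cases are exhaustive.
\begin{itemize}
\item The points $x,y$ are both in $P$ or both in $Q$. Take $y_\nu=y$.
\item $x=w$. Then all $x_\nu$ are in $\{c,e,w\}$, and one of $c,e$ is below $y$. Take that point for all $y_\nu$.
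\item $y=w\ne x$. Take $y_\nu=c$ if $x\in P$, and $y_\nu=e$ if $x\in Q$.
\item $x=b$ and $y=a$. Use the order-preserving map $e\mapsto c$, \ $b_j\mapsto a_0$, \ $b_j'\mapsto a$, \ $b\mapsto a$.
\item $x=a$ and $y=b$. Since $k<n$, some $a_j$ with $j\ge1$ is not among the $x_\nu$. Use the order-preserving map $c\mapsto e$, \ $a\mapsto b$, \ $a_i\mapsto b_j$ for $i<j$, \ $a_i\mapsto b_j'$ for $i>j$.
\end{itemize}

\emph{An axiom of length $n$ fails.} Consider the $1$-pairs
\[\alpha_j=\Di_1q_j\wedge\Box_2q_j',\qquad\beta_j=\Di_2q_j\wedge\Box_1q_j'.\]
Let $p$ be true only at $b$, let $q_j$ be true only at $c_j$, and let $q_j'$ be false only at $e_j$. Then $a_j\mo\alpha_j$, so $a_1\mo\langle\alpha_1,\dots,\alpha_n\rangle\Di_1p$. On the other hand, $\beta_j$ is false at $b_j$, $b_j'$, $b$, and $e$. Suppose that $y_1\preceq\dots\preceq y_n\preceq b$ and $y_j\mo\beta_j$ for all $j$. Then $y_n\notin\{b,e\}$, so $y_n\in\{b_j,b_j'\}$ for some $j$. For this $j$ we also have $y_j\in\{b_j,b_j'\}$, a contradiction. So $\langle\beta_1,\dots,\beta_n\rangle p$ is true nowhere.
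\end{proof}

\section{Concluding remarks}

For a set $A$ that is not saturated, we have described the two logics only as fragments of the logics for $\mR_{>0}$. It would be of interest to find natural axioms for the compact logic that use only the parameters of $A$. We have also not determined the complexity of this logic.

The language of \cite{WZ} has further modalities $\Di_{\le r}$ for closed balls. In that language, the inclusion used in the proof of Proposition~\ref{prop:sound} becomes the single formula $\Di\Di_{\le r}p\to\Di_{\le r}\Di p$. Our construction relies on distance modalities defining open sets, so it does not yield an axiomatization of compact spaces in this larger language.

Finally, our theorems fix the topology and let the metric vary. They do not axiomatize $\mR^n$ with its Euclidean metric, although Proposition~\ref{prop:sound} shows that all compactness axioms hold there.

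\section*{Appendix}

We use Tarski's dissection lemma \cite[Theorem 3.5]{MT}. The separability assumption made there was removed in \cite{RS}; see also \cite{GH}.

\begin{quote}\itshape
Let $G$ be a non-empty open subset of a dense-in-itself metric space, and let $k\ge0$ and $n\ge1$. Then $G$ can be partitioned into non-empty open sets $G_1,\dots,G_k$ and non-empty sets $Y_1,\dots,Y_n$ so that, for $Z=\cl G\setminus\bigcup_iG_i$, we have $\cl G_i\setminus G_i=Z$ for all $i$ and $\cl Y_j=Z$ for all $j$.
\end{quote}

\begin{proof}[Proof of Lemma \ref{lem:maps}]
For an open $G$, write $\partial G=\cl G\setminus G$. We begin with the McKinsey--Tarski construction. We claim that for every non-empty open $G$ and every $a\in W$, there is a surjection $e:G\to\ups a$ such that, with closures taken in $X$,
\begin{equation}\label{eq:full}
\cl e^{-1}(b)=e^{-1}[\ds b]\cup\partial G\qquad\text{for all }b\succeq a.
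\end{equation}
Use induction on $|\ups a|$. Let $a_1,\dots,a_n$ list the cluster of $a$, and let $c_1,\dots,c_k$ list the points strictly above $a$. Dissect $G$ as above. Send $Y_j$ to $a_j$, and on $G_i$ use the map $e_i:G_i\to\ups c_i$ given by the induction hypothesis. For $b=a_j$, both sides of \eqref{eq:full} equal $Z$. For $b\succ a$, both sides equal $Z\cup\bigcup_{c_i\preceq b}e_i^{-1}[\ds b]$. This proves the claim. In particular, for $G=X$ we obtain an interior map $f_*:X\to W$.

Next, let $f:X\to W$ be interior, and let $U$ be a non-empty open set with $f[U]\ne W$. We enlarge $f[U]$ by changing $f$ only inside $U$. The set $f[U]$ is an upset. Since $W$ is connected, it is not a downset. So some $a\notin f[U]$ lies below a maximal cluster $C\subseteq f[U]$. The set $V=U\cap f^{-1}[C]$ is open and non-empty. Since $X$ has no isolated points, there is a non-empty open $G$ with $\cl G\subsetneq V$. Take $e:G\to\ups a$ from the claim. Let $f'$ be equal to $e$ on $G$, to $a$ on $\partial G$, and to $f$ elsewhere.

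The local condition for an interior map clearly holds for $f'$ at the points outside $\partial G$. At the points of $\partial G$, it holds by \eqref{eq:full} and the inclusion $f'[V]\subseteq\ups a$. Moreover, $f$ maps the non-empty open set $V\setminus\cl G$ onto $C$. Hence $f'[U]\supseteq f[U]\cup\{a\}$.

Starting from $f_*$ and repeating this step finitely many times, we obtain for each $n$ an interior map $f_n$ that agrees with $f_*$ outside $U_n$ and satisfies $f_n[U_n]=W$. Let $f$ be equal to $f_n$ on $U_n$, and to $f_*$ outside $\bigcup_nU_n$. The family $(U_n)$ is discrete, so near each point $f$ coincides with one of these interior maps. Hence $f$ is interior.
\end{proof}

\end{document}
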